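\documentclass[english]{scrartcl}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\x{{\mathbf{x}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\R{{\mathbb{R}}}
\def\cE{{\mathcal{E}}}
\def\cN{{\mathcal{N}}}
\def\Id{{\mathrm{Id}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Variational sampling in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational sampling estimates $n$ moments of an unnormalized distribution by
fitting an exponential family at $N$ random points. Its central limit theorem,
due to Roche, concerns a fixed problem as $N\to\infty$. It is strengthened here
to a finite-sample theorem that covers every target and sampling window with
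finite asymptotic variance. For the Gaussian family in any dimension, the
asymptotic error formula is attained if and only if the importance weights of
the optimal fit are $o(N/n)$ in probability under that fit. When this condition
fails, no other estimator based on the same points attains the formula. For
weights with a bounded fourth moment, the relative correction to the formula is
$O(n/N)$, and this order is optimal among all estimators. Rates of normal
approximation are also given, for the whole moment vector and for single
moments.
\end{abstract}

\section{Introduction}

Many inference problems reduce to computing $I(p)=\int p(\x)\phi(\x)d\x$, where
$p:\R^d\to\R_+$ can be evaluated pointwise and $\phi:\R^d\to\R^n$ is a feature
function. Variational sampling (VS), introduced by Roche \cite{Roche}, draws $N$
independent points from a window density $\pi$, fits $\hat q$ in the family
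$q_\theta=e^{\theta^\top\phi}$ by minimizing a sampled Kullback-Leibler (KL)
divergence, and returns $\hat I=I(\hat q)$. Let $q_\star$ be the member of the
family with $I(q_\star)=I(p)$. The main result of \cite{Roche},
Proposition~3.1, is that
\begin{equation}\label{eq:clt}
\sqrt N\,[\hat I-I(p)]\stackrel{d}{\to}\cN(0,\Sigma),\qquad
\Sigma=\int\frac{(p-q_\star)^2}{\pi}\,\phi\phi^\top d\x .
\end{equation}
It predicts an excess divergence $D(q_\star\|\hat q)$ of about
$\tr(\Sigma H^{-1})/(2N)$, where $H=\int q_\star\phi\phi^\top d\x$. It does not
say how large $N$ must be. This matters for the Gaussian family, where $\phi$
spans the polynomials of degree at most two and $n=(d+1)(d+2)/2$.

For importance sampling, the sample size question was answered by Chatterjee and
Diaconis \cite{CD}. For VS, which is formally a weighted and misspecified
Poisson regression, the natural place to look is the finite-sample theory of
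M-estimation. That theory assumes exponential moments of the score
\cite{Spokoiny} or sub-Gaussian derivatives of the loss \cite{OB}, and
importance weights need have neither. For the Poisson loss, Lerasle and Roche
\cite{LR} bound the excess risk up to a constant factor when
$N\gtrsim n^{1+\epsilon}$, in a well-specified model with Gaussian design.

More is known for linear least squares. Under moment conditions, the exact
leading constant of the risk is reached when $N\gg n$
\cite{Oliveira,Mourtada}, and Mourtada \cite{Mourtada} expresses the minimax
risk through leverage scores. Portier and Segers \cite{PS} prove a central limit
theorem with $n$ linear control variates under a condition that forces
$N\gg n^2$. Chang, Kuchibhotla and Rinaldo \cite{CKR} isolate a leverage bias
and obtain normality of linear contrasts, after removing it, when
$N\gg n^{3/2}$.

This paper determines when the prediction of (\ref{eq:clt}) becomes valid and
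how accurate it then is. Theorem~\ref{th:main} is a finite-sample form of
(\ref{eq:clt}) with the exact leading constant. It requires no moment of the
score beyond $\Sigma$ and no moment of the weights. Theorem~\ref{th:lower} is a
converse for all estimators. For the Gaussian family, the two combine into a
necessary and sufficient sample size for arbitrary windows, and show that the
second-order term of the error has optimal order (Corollary~\ref{cor}).
Theorem~\ref{th:normal} gives rates of normal approximation under additional
moment conditions.

\section{Variational sampling}

We assume that $\pi>0$, that the components of $\phi$ are linearly independent
modulo null sets, and that $q_\star$ exists and is integrable. All unnormalized
densities are divided by $\int q_\star$, so that $Q=q_\star d\x$ is a
probability. We write $Q[F]$ for the integral of $F$, $\|\cdot\|_m$ for the norm
of $L^m(Q)$, and $\|\cdot\|=\|\cdot\|_2$. Let $V$ be the span of the components
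of $\phi$, and let $\kappa<\infty$ be such that
\begin{equation}\label{eq:kappa}
Q[e^{|v|/\kappa}]\le 2\qquad\text{for all }v\in V\text{ with }\|v\|\le1 .
\end{equation}
Such a $\kappa$ exists whenever $\theta_\star$ is interior to the natural
parameter space. For the Gaussian family it is a universal constant, by
hypercontractivity. Unless stated otherwise, $c$ and $C$ denote positive
constants that depend only on $\kappa$.

After a linear change of features, $H=\Id$. We identify $a\in\R^n$ with
$a^\top\phi\in V$, which is an isometry. Thus errors on $I=I(p)$ are measured
in the Fisher norm, and $\|Q[F\phi]\|=\sup_{v\in V,\|v\|=1}Q[Fv]$.

\subsection{Surrogate KL divergence}

Define
$$
w=\frac{q_\star}{\pi},\qquad r=\frac{p}{q_\star}-1,\qquad
Q_N[F]=\frac1N\sum_{k=1}^N w(\x_k)F(\x_k),\qquad g=Q_N[r\phi].
$$
Since $Q[r\phi]=0$, the vector $g$ is centered, with covariance $\Sigma/N$. It
is the error of importance sampling applied to $p-q_\star$. Writing
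$q=q_\star e^u$ with $u\in V$, the VS cost of \cite{Roche} is, up to a constant,
$$
L(u)=Q_N[\psi(u)]-\langle g,u\rangle,\qquad \psi(t)=e^t-1-t .
$$
If $\hat u$ is its minimizer, then
$$
D:=D(q_\star\|\hat q)=Q[\psi(\hat u)],\qquad \hat I-I=Q[(e^{\hat u}-1)\phi].
$$

Put $K=\phi^\top\phi$ and $K_0=\inf K$. The \emph{leverage} of a point is
$\ell=wK/N$, and we set $\bar\ell=\min(1,\ell)$. Our bounds involve three
numbers:
$$
\tau=\frac{\tr\Sigma}{N}=Q[\ell r^2],\qquad
\eta=\|\bar\ell\|,\qquad
\beta=\frac1\tau\, Q\big[\ell r^2\min\{1,\ell(1+|r|)\}\big],
$$
with $\beta=0$ if $\tau=0$. The first is the predicted value of $2D$. The second
depends on the target only through $q_\star$. The third is a Lindeberg-type
ratio. Both $\eta$ and $\beta$ lie in $[0,1]$.

Let $G=\{\ell\le1/8\}$. We will use the following facts without comment, for
$u,v\in V$ and $m\le20$:
\begin{gather*}
\|v\|_m\le C\|v\|,\qquad \|K\|_m\le Cn,\qquad
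\|e^{|u|}\|_m\le2\ \text{ if }\|u\|\le1/(20\kappa),\\
1_{G^c}\le8\bar\ell,\qquad 1_G\ell\le\bar\ell,\qquad
Q[\bar\ell F]\le\eta\|F\|,\qquad Q(w<t)\le t,\qquad 1/N\le C\eta .
\end{gather*}
For the last one, take a unit $v$. Then $\bar\ell\ge\min(1,wv^2)/N$, and
$Q(v^2\ge1/2)\ge c$ by the Paley-Zygmund inequality, while $Q(w<c/2)\le c/2$.

\subsection{Minimization}

With heavy-tailed weights, the Hessian of $L$ need not be close to its
expectation. A lower bound is enough for us, and it follows from the truncation
argument of the small-ball method \cite{KM}. Let $\chi(t)=(1-3|t|)_+$.

\begin{proposition}\label{pr:curv}
There is $\rho_0\in(0,1/(20\kappa)]$, depending only on $\kappa$, with the
following property. If $\eta\le c$, then on an event $\cE_0$ with
$\P(\cE_0^c)\le C\eta^{\max(1,cK_0)}$,
\begin{equation}\label{eq:curv}
Q_N[1_G\,\chi(u)v^2]\ge\tfrac34\|v\|^2
\qquad\text{for all }u,v\in V\text{ with }\|u\|\le\rho_0 .
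\end{equation}
On $\cE_0\cap\{\|g\|\le\rho_0/3\}$, the cost $L$ has a unique minimizer, and
\begin{equation}\label{eq:stat}
\|\hat u\|\le3\|g\|,\qquad Q_N[(e^{\hat u}-1)\phi]=g .
\end{equation}
\end{proposition}

\begin{proof}
Let $f_1(t)=\min(t^2,M^2)$ and $f_2(t)=M^2\min(3|t|,1)$, so that
$\chi(u)v^2\ge f_1(v)-f_2(u)$. Choose $M$ so that $Q[f_1(v)]\ge0.95$ for all
unit $v$. Then choose $\rho_0\le1$ and $c$ so that $3M^2\rho_0\le0.05$ and
$M^2Q(G^c)\le0.05$. Inequality (\ref{eq:curv}) now holds as soon as
$$
Z_j:=\sup_{\|v\|\le1}\big|(Q_N-Q)[1_Gf_j(v)]\big|\le0.05,\qquad j=1,2.
$$
Each $f_j$ is Lipschitz and vanishes at $0$. Symmetrization with random signs
$\epsilon_k$ and the contraction principle \cite[Theorem~4.12]{LT} give
$$
\E Z_j^2\le C\,\E\Big\|\frac1N\sum_k\epsilon_k(1_Gw\phi)(\x_k)\Big\|^2
=C\,Q[1_G\ell]\le C\eta .
$$
Hence $\P(Z_j>0.05)\le C\eta$.

If $K_0>0$, the centered summands in $Z_j$ are bounded by $a=C/K_0$, and each
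sum has variance at most $v_0=C\eta/K_0$. For such a supremum, Bousquet's
inequality \cite{Bousquet} implies
$$
\P(Z_j\ge\E Z_j+t)\le\Big(\frac{e(v_0+2a\,\E Z_j)}{at}\Big)^{t/a}.
$$
With $t=0.02$ and $\eta$ small, this gives
$\P(Z_j>0.05)\le(C\sqrt\eta)^{cK_0}\le\eta^{cK_0/4}$.

Since $e^t\ge\chi(t)$, the Hessian of $L$ is at least $\frac34\Id$ on the ball
of radius $\rho_0$. There, $L(u)\ge\frac38\|u\|^2-\|g\|\|u\|$, which is positive
on the boundary sphere. As $L$ is convex and $L(0)=0$, the remaining claims
follow.
\end{proof}

\section{Monte Carlo implementation}

\subsection{Finite-sample error}

We will evaluate functions of $g$ at the very points that define $g$. This
dependence is handled by a leave-one-out variance bound, of a kind familiar from
stability analysis \cite{BE}.

\begin{proposition}\label{pr:loo}
Let $\zeta_k=\zeta(\x_k)\in V$ be centered with $N\E\|\zeta_1\|^2\le\tau$. Let
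$\mu\in V$ satisfy $\|\mu\|^2\le\tau$, and put $U_k=\mu+\sum_{j\ne k}\zeta_j$.
Suppose that $Y(\x,u)\in V$ satisfies
$N\E_\pi\|Y(\cdot,u)-Y(\cdot,u')\|^2\le\lambda\|u-u'\|^2$, and let
$\bar Y(\x,u)=Y(\x,u)-\E_\pi Y(\cdot,u)$. Then $\Delta=\sum_k\bar Y(\x_k,U_k)$
is centered, and
$$
\E\|\Delta\|^2\le2N\E_\pi\|Y(\cdot,0)\|^2+5\lambda\tau .
$$
\end{proposition}

\begin{proof}
The vector $U_k$ is independent of $\x_k$, and $\E\|U_k\|^2\le2\tau$. So
$\Delta$ is centered, and the diagonal terms contribute at most
$2N\E_\pi\|Y(\cdot,0)\|^2+4\lambda\tau$. Let $U=U_1-\zeta_2=U_2-\zeta_1$. Then
$$
\E\langle\bar Y(\x_1,U_1),\bar Y(\x_2,U_2)\rangle
=\E\langle\bar Y(\x_1,U_1)-\bar Y(\x_1,U),\ \bar Y(\x_2,U_2)-\bar Y(\x_2,U)\rangle,
$$
because each added term vanishes on integrating over $\x_1$ or $\x_2$. By
Cauchy-Schwarz, the right side is at most $\lambda\tau/N^2$.
\end{proof}

\begin{theorem}\label{th:main}
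Suppose that $\Sigma$ is finite and $\eta\le c$. For every $0<\rho\le c$ there
is an event $\cE$ with
$$
\P(\cE^c)\le C\eta^{\max(1,cK_0)}+C\tau/\rho^2
$$
on which $\hat q$ exists, is unique and has finite moments $\hat I$, and such
that
\begin{align}
\E[\,2D\,1_\cE]&\le\tau\,(1+C\eta+C\rho),\label{eq:risk}\\
\E[\,\|\hat I-I-g\|^2\,1_\cE]&\le C\tau\,(\eta+\beta+\rho^2).\label{eq:lin}
\end{align}
\end{theorem}

A uniform bound on the Hessian would lose a term of order $\sqrt\eta$ in
(\ref{eq:risk}). To obtain $\eta$, we compare $\hat u$ with $g$ through a convex
minorant of $t(e^t-1)$. The influence of each point on its own fitted value then
produces two terms. Neither is of order $\eta\tau$ in general, but they cancel.

\begin{proof}
We may assume $\tau\le\rho^2$, since otherwise $\cE=\emptyset$ will do. Let
$h(t)=t^2/(1+|t|)$ and $b=h'/2$. Then $b'(t)=(1+|t|)^{-3}$ is $3$-Lipschitz, and
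\begin{equation}\label{eq:h}
\chi\le b'\le1,\qquad |b(t)|\le\min(|t|,\tfrac12),\qquad
b(t)^2\le t\,b(t)\le h(t)\le t(e^t-1).
\end{equation}

\emph{Step 1: linearization.} Let $T$ be either $\R^d$ or
$G\cap\{\ell|r|\le1\}$. Define
$$
g_T=(Q_N-Q)[1_Tr\phi],\qquad U_k=g_T-\tfrac1N(1_Twr\phi)(\x_k),\qquad
s=1_T\,\ell r .
$$
Then $g_T(\x_k)=U_k(\x_k)+s(\x_k)$. The $U_k$ have the form required in
Proposition~\ref{pr:loo}, with $\mu=-Q[1_Tr\phi]/N$ and $\|\mu\|^2\le\tau/N$.
Their average is $(1-1/N)g_T+\mu$. The variable
$R_T=\max(\|g_T\|,\max_k\|U_k\|)$ satisfies $\E R_T^2\le4\tau$.

Let $\cE$ be the event that $\cE_0$ holds and $R_T\le\rho$ for both choices of
$T$. It has the stated probability, and (\ref{eq:stat}) holds on it.

By Cauchy-Schwarz, for any $F\ge0$,
\begin{equation}\label{eq:s}
Q[1_G|s|F]\le Q[\ell r^2]^{1/2}\,Q[\bar\ell F^2]^{1/2}
\le\sqrt{\eta\tau}\,\|F\|_4 .
\end{equation}
Put $m(u)=Q[1_Gb(u+s)\phi]$. Since $|b(u+s)-b(s)-u|\le3|u|(|s|+|u|)$, we get
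$$
\|m(0)\|\le C\sqrt{\eta\tau},\qquad
\|m(u)-m(0)-u\|\le C(\eta+\tau+\|u\|)\|u\| .
$$
Apply Proposition~\ref{pr:loo} to $Y(\cdot,u)=N^{-1}1_Gw\,b(u+s)\phi$. We may
take $\lambda=C\eta$, and
$$
N\E_\pi\|Y(\cdot,0)\|^2=Q[1_G\ell\,b(s)^2]\le J/8,\qquad\text{where }
J:=Q[1_Gs\,b(s)]\le Q[1_Gs^2]\le\tau\beta .
$$
Moreover $Q_N[1_Gb(g_T)\phi]=\Delta+N^{-1}\sum_km(U_k)$. Therefore
\begin{gather}
\xi:=Q_N[1_Gb(g_T)\phi]-g_T=m(0)+\Delta+\xi_2,\qquad
\E\|\Delta\|^2\le J/4+C\eta\tau,\label{eq:xi}\\
\|\xi_2\|\le C(\eta+\tau)R_T+\frac CN\sum_k\|U_k\|^2+\|\mu\| .\label{eq:xi2}
\end{gather}

\emph{Step 2: proof of (\ref{eq:risk}).} Take $T=\R^d$, so that $g_T=g$ and
$\mu=0$, and put $\delta=\hat u-g$. On $\cE$, the function
$\Gamma(u)=Q_N[1_Gh(u)]$ has Hessian at least $\frac32\Id$ on the ball of radius
$\rho_0$. Its gradient at $g$ is $2(g+\xi)$, and
$\Gamma(g)\ge\langle g+\xi,g\rangle$ by (\ref{eq:h}). Using (\ref{eq:stat}),
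$$
\langle g,\hat u\rangle=Q_N[\hat u(e^{\hat u}-1)]\ge\Gamma(\hat u)
\ge\langle g+\xi,g\rangle+2\langle g+\xi,\delta\rangle+\tfrac34\|\delta\|^2 .
$$
This says
$\langle g,\delta\rangle\le-\langle\xi,g\rangle-2\langle\xi,\delta\rangle-\frac34\|\delta\|^2$.
Hence
$$
\|\hat u\|^2\le\|g\|^2-2\langle\xi,g\rangle-4\langle\xi,\delta\rangle
-\tfrac12\|\delta\|^2\le\|g-\xi\|^2+7\|\xi\|^2 .
$$
Let $\xi_1=m(0)+\Delta$ and $X=(\|g-\xi_1\|^2+7\|\xi_1\|^2)^{1/2}$. The triangle
inequality in $V\times V$ and (\ref{eq:xi2}) give
\begin{equation}\label{eq:X}
\|\hat u\|\le X+\sqrt8\,\|\xi_2\|\le X+C(\eta+\rho)R_T\qquad\text{on }\cE .
\end{equation}

We now integrate $X^2$ over the whole sample space:
$$
\E X^2=\tau-2\,\E\langle g,\Delta\rangle+8\|m(0)\|^2+8\,\E\|\Delta\|^2 .
$$
In the $k$-th term of $\E\langle g,\Delta\rangle$, write $g=U_k+\zeta_k$.
Integration over $\x_k$ removes both the contribution of $U_k$ and the centering
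of $Y$, so
$$
\E\langle g,\Delta\rangle=N\E\langle\zeta_1,Y(\x_1,U_1)\rangle
=\E\,Q[1_Gs\,b(s+U_1)] .
$$
Expand $b(s+U_1)=b(s)+b'(s)U_1+O(U_1^2)$. Since $\E U_1=0$, (\ref{eq:s}) gives
$\E\langle g,\Delta\rangle\ge J-C\tau\sqrt{\eta\tau}$. Together with
(\ref{eq:xi}),
$$
\E X^2\le\tau-2J+2J+C\tau(\eta+\tau)=\tau(1+C\eta+C\tau).
$$
By (\ref{eq:X}) and Minkowski's inequality,
$\E[\|\hat u\|^21_\cE]\le\tau(1+C\eta+C\rho)$. Finally, on $\cE$ we have
$2D\le\|\hat u\|^2+C\|\hat u\|^3\le(1+C\rho)\|\hat u\|^2$.

\emph{Step 3: proof of (\ref{eq:lin}).} Take $T=G\cap\{\ell|r|\le1\}$. Then
$|s|\le1$, $s=0$ outside $G$, and
$\E\|g-g_T\|^2\le Q[1_{T^c}\ell r^2]\le8\tau\beta$.

For real $a,t$, for $|y|\le1/2$ and $a'=\log(1+y)$, we claim that
\begin{equation}\label{eq:scalar}
(e^t-1-y)(t-a)\ge\tfrac16\chi(t)(t-a)^2-2e^{|a|}(a-a')^2 .
\end{equation}
The left side equals $e^{t'}(t-a')(t-a)$ for some $t'$ between $t$ and $a'$, and
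$2(t-a')(t-a)\ge(t-a)^2-(a-a')^2$. If $|t|\le1$, then $|t'|\le1$ and the claim
follows. If $|t|>1$, then $\chi(t)=0$. The left side is then negative only for
$t$ between $a$ and $a'$, in which case $e^{t'}\le\frac32e^{|a|}$. This proves
(\ref{eq:scalar}).

Apply it at each sample point with $t=\hat u$, $a=g_T$ and $y=1_Gb(g_T)$. Here
$(a-a')^2$ is at most $Ca^4$ on $G$ and equals $a^2$ outside $G$. By
(\ref{eq:curv}) and (\ref{eq:stat}), on $\cE$,
$$
\langle g-g_T-\xi,\ \hat u-g_T\rangle\ge\tfrac18\|\hat u-g_T\|^2-C\,\Xi,\qquad
\Xi=Q_N\big[e^{|g_T|}(g_T^4+1_{G^c}g_T^2)\big].
$$
Thus $\|\hat u-g\|^2\le C(\|g-g_T\|^2+\|\xi\|^2+\Xi)$.

Let $M_4=\E[\|U_1\|^41_{\{\|U_1\|\le\rho\}}]$. For $|s|\le1$ we have
$e^{|u+s|}(u+s)^4\le C(e^{|u|}u^4+s^2)$. In the $k$-th term of $\Xi$, bound
$1_\cE$ by $1_{\{\|U_k\|\le\rho\}}$ and integrate over $\x_k$ first. This gives
$\E[\Xi1_\cE]\le C(M_4+\tau\beta+\eta\tau)$. Bounding $\xi$ by (\ref{eq:xi}) and
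(\ref{eq:xi2}), we obtain
\begin{equation}\label{eq:delta}
\E[\|\hat u-g\|^21_\cE]\le C\tau(\eta+\beta+\tau)+CM_4 .
\end{equation}
Also, on $\cE$,
\begin{equation}\label{eq:Iu}
\|\hat I-I-\hat u\|=\|Q[\psi(\hat u)\phi]\|\le C\|g\|^2 .
\end{equation}
Since $M_4\le4\rho^2\tau$ and $\|g\|\le\rho$ on $\cE$, (\ref{eq:lin}) follows.
\end{proof}

For a fixed problem, $\eta$ and $\beta$ tend to $0$ by dominated convergence.
Taking $\rho=N^{-1/4}$ gives $\sqrt N(\hat I-I-g)\to0$ in probability, so the
theorem contains (\ref{eq:clt}). It also allows the dimension, the target and
the window to vary with $N$. If $\kappa$ stays bounded and $\eta,\tau\to0$, the
choice $\rho=\tau^{1/3}$ bounds the excess divergence by $(1+o(1))\tau/2$, in
mean over an event of probability tending to one.

\subsection{Optimality}

Fix a member $q_0=q_{\theta_0}$ of the family satisfying (\ref{eq:kappa}). In
this subsection, $Q,w,K,\ell$ and $\eta$ refer to $q_0$, while $D$ and $\tau$
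refer to the target at hand. An \emph{estimator} is any measurable rule that maps
$(\x_k,p(\x_k))_{k\le N}$ to a member of the family. It may use knowledge of
$\pi$ and $q_0$. For $\Lambda\ge0$ and $\alpha>0$, call it
\emph{$(\Lambda,\alpha)$-accurate near $q_0$} if, for some $\epsilon>0$, every
target with $\int|p-q_0|+\|\theta_\star-\theta_0\|+\tau\le\epsilon$ admits an
event $\cE$ such that
$$
\P(\cE^c)\le\alpha,\qquad \E[2D1_\cE]\le\Lambda\tau .
$$
The next proof reduces the problem to a Gaussian linear model, and then follows
the leverage approach of \cite{Mourtada}.

\begin{theorem}\label{th:lower}
Let $\eta_0=Q[K\bar\ell]/n$. If some estimator is $(\Lambda,\alpha)$-accurate
near $q_0$, then
$$
\Lambda\ge1+\frac{\eta_0}{3}-\frac2N-8\sqrt\alpha .
$$
\end{theorem}

\begin{proof}
\emph{Step 1: a prior on targets.} Let $A=\{1/M\le w\le M,\ K\le M\}$, with $M$
so large that $H_A=Q[1_A\phi\phi^\top]$ is invertible. Split $A$ into cells
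$A_1,\dots,A_J$ of equal $\pi$-mass. Draw $u\sim\cN(0,M\,\Id)$ and standard
normal $z_1,\dots,z_J$, all independent, and set
$$
\omega_0=w^{-1/2}\sum_jz_j1_{A_j},\qquad
\omega=\omega_0-1_A\phi^\top H_A^{-1}Q[\omega_0\phi],\qquad
p=q_0(e^{tu}+t\omega).
$$
The function $\omega$ is bounded and supported in $A$, and $Q[\omega\phi]=0$.
For fixed $(u,z)$ and small $t>0$, therefore, $p$ is a positive target covered by
the accuracy assumption, and $q_\star=q_0e^{tu}$. As $t\to0$,
$N\tau/t^2\to Q[wK\omega^2]$. Since $\E Q[wK\omega_0^2]\le n$ and
$\E\|Q[\omega_0\phi]\|^2\le M^2/J$, we have $\E Q[wK\omega^2]\le n+o(1)$ as
$J\to\infty$.

Write the estimate as $q_0e^{t\tilde u}$, and fix $R>0$. As a function of
$v=\tilde u-u$, the quantity $2D/t^2$ increases along rays and converges to
$\|v\|^2$ uniformly on bounded sets. Accuracy gives
$\E\min(2ND/t^2,R)\le\Lambda N\tau/t^2+R\alpha$ for fixed $(u,z)$ and small $t$.
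The loss is bounded, so averaging over the prior with Fatou's lemma yields
\begin{equation}\label{eq:bayes}
\limsup_{J\to\infty}\ \limsup_{t\to0}\ \E\min(N\|\tilde u-u\|^2,R)
\le\Lambda n+R\alpha .
\end{equation}
Here the estimator is extended arbitrarily to negative data.

\emph{Step 2: the limit model.} The data are equivalent to the points $\x_k$ and
the values $y_k=(p(\x_k)/q_0(\x_k)-1)/t$. Condition on $u$ and on points lying in
distinct cells of $A$. Then $(y_k)$ is Gaussian, its mean tends to $(u(\x_k))$
as $t\to0$, and its covariance is ${\rm diag}(1/w(\x_k))+O(J^{-1/2})$. So, in
the iterated limit, the law of $(u,\x,y)$ is within total variation distance
$N\pi(A^c)$ of the model
$$
y_k=u(\x_k)+w(\x_k)^{-1/2}z'_k,\qquad z'_k\text{ independent standard normal}.
$$
In that model the posterior of $u$ is Gaussian with covariance
$(N\hat H+M^{-1}\Id)^{-1}$, where $\hat H=Q_N[\phi\phi^\top]$. By Anderson's
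lemma, the posterior mean is optimal for the loss in (\ref{eq:bayes}). Let
$\lambda_i$ be the eigenvalues of $\hat H$, and let
$Y=\sum_i\min(1/\lambda_i,3)z_i^2$ with fresh standard normals. Letting
$M\to\infty$,
$$
\Lambda n+R\alpha\ge\E\min(Y,R)\ge\E Y-\frac{\E Y^2}{4R}
\ge\E Y-\frac{27n^2}{4R}.
$$
Take $R=n/\sqrt\alpha$ and use $\min(1/\lambda,3)\ge4/(1+\lambda)-1$. Then
\begin{equation}\label{eq:m}
\Lambda\ge4m-1-8\sqrt\alpha,\qquad m=\tfrac1n\,\E\tr(\Id+\hat H)^{-1}.
\end{equation}

\emph{Step 3: the resolvent.} Write $\hat H=\sum_ka_ka_k^\top$ with
$a_k=(\sqrt{w/N}\,\phi)(\x_k)$. Let $S=(\Id+\sum_{k\ge2}a_ka_k^\top)^{-1}$ and
$y=a_1^\top Sa_1$. The Sherman-Morrison formula and $S^2\preceq S$ give
$$
n(1-m)=N\,\E\frac{y}{1+y},\qquad
N\,\E y=\E\tr S\le nm+\E\frac y{1+y}\le nm+\frac nN .
$$
Subtracting, $2m-1\ge\frac Nn\E\frac{y^2}{1+y}-\frac1N$. Operator convexity of
the inverse gives $\E S\succeq\frac12\Id$, so
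$\E[y\mid\x_1]\ge\ell(\x_1)/2$. The function $y^2/(1+y)$ is convex and
increasing, whence
$$
\E\frac{y^2}{1+y}\ge\E_\pi\frac{\ell^2}{4+2\ell}
\ge\frac{\E_\pi[\ell\bar\ell]}6=\frac{n\eta_0}{6N}.
$$
Substitution in (\ref{eq:m}) finishes the proof.
\end{proof}

\begin{corollary}\label{cor}
Consider the Gaussian family.
\begin{enumerate}
\item[(a)] Let $N\to\infty$, with $d$, $\pi$ and $q_0$ varying arbitrarily. The
following are equivalent:
\begin{enumerate}
\item[(i)] $nw/N\to0$ in $Q$-probability;
\item[(ii)] VS is $(1+o(1),o(1))$-accurate near $q_0$;
\item[(iii)] some estimator is $(1+o(1),o(1))$-accurate near $q_0$.
\end{enumerate}
\item[(b)] Suppose $\|w\|_4\le B$, $d\ge C$ and $N\ge C_Bn$, where $C_B$ depends
only on $B$, and let $\alpha=(n/N)^3$. Then VS is $(1+CBn/N,\alpha)$-accurate
near $q_0$, and no estimator is $(1+cn/N,\alpha)$-accurate.
\end{enumerate}
\end{corollary}

\begin{proof}
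In coordinates where $Q$ is standard normal, the Hermite basis gives
\begin{equation}\label{eq:K}
K(\x)=\tfrac12(|\x|^4+d+2).
\end{equation}
Hence $K_0\ge d/2$, and $K/n$ is bounded away from $0$ and $\infty$ in
$Q$-probability, uniformly in $d$. So (i), $\eta\to0$ and $\eta_0\to0$ are
equivalent.

For fixed $d,\pi,N$, the number $\eta$ is positive and continuous in
$\theta_0$. Apply Theorem~\ref{th:main} with $\rho=\epsilon^{1/3}$ and $\epsilon$
small. It shows that VS is $(1+C\eta,C\eta^{\max(1,cd)})$-accurate when
$\eta\le c$. Thus (i) implies (ii). Clearly (ii) implies (iii), and
Theorem~\ref{th:lower} shows that (iii) implies (i).

In (b) we have $\eta\le\|wK\|/N\le CBn/N$, which gives the first claim. Since
$Q(w\ge1/4)\ge3/4$ and $Q(K\ge cn)\ge1/2$, we also have $\eta_0\ge cn/N$. This
dominates $2/N+8\sqrt\alpha$ when $d$ and $N/n$ are large, which gives the second
claim.
\end{proof}

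\subsection{Normal approximation}

Let $\dist(X,X')$ be the supremum of $|\E F(X)-\E F(X')|$ over $1$-Lipschitz
functions with $|F|\le1$. An estimator is given an arbitrary value where it is
undefined. For a unit $f\in V$, put
$$
\sigma_f^2=f^\top\Sigma f,\qquad \gamma_f=Q[wKrf]/\sigma_f .
$$
We also consider a variant of VS based on the splitting device for control
variates \cite{AW}. For even $N$, fit $\hat q_1$ and $\hat q_2$ on the two halves
$S_1$ and $S_2$ of the sample, and set
$$
\tilde I=\frac12\sum_{j=1}^2\Big[I(\hat q_j)+\frac2N\sum_{k\notin S_j}
\frac{p(\x_k)-\hat q_j(\x_k)}{\pi(\x_k)}\,\phi(\x_k)\Big].
$$
The bias and the term $n^{3/2}/N$ in (\ref{eq:nb}) below are the counterparts of
those found for linear regression in \cite{CKR}.

\begin{theorem}\label{th:normal}
Consider the Gaussian family. Let $\sigma=\|r\|$, and suppose that
$0<\sigma\le B$, $\|r\|_{10}\le B\sigma$ and $\|w\|_{10}\le B$. With constants
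depending only on $B$, for every unit $f\in V$,
\begin{align}
\dist\Big(\frac{\sqrt N(\hat I-I)}{\sqrt{\tr\Sigma}},\
\cN\Big(0,\frac{\Sigma}{\tr\Sigma}\Big)\Big)&\le C\sqrt{\frac nN},\label{eq:na}\\
\dist\Big(\frac{\sqrt N\langle\hat I-I,f\rangle}{\sigma_f},\
\cN\Big(-\frac{\gamma_f}{\sqrt N},1\Big)\Big)
&\le C\sqrt{\frac nN}+C\frac{n^{3/2}}N,\label{eq:nb}\\
\dist\Big(\frac{\sqrt N\langle\tilde I-I,f\rangle}{\sigma_f},\ \cN(0,1)\Big)
&\le C\sqrt{\frac nN}.\label{eq:nc}
\end{align}
Moreover, $|\gamma_f|\le C\,{\rm Var}_Q(wK)^{1/2}\le Cn$.
\end{theorem}

\begin{proof}
Put $\nu=n/N$. In each inequality we may assume that the right side is small.

\emph{Step 1: moments.} H\"older's inequality gives
$Q[w^i|r|^jF]\le C\sigma^j\|F\|_5$ for $i+j\le8$. In particular
$\Sigma\preceq C\sigma^2\Id$. Conversely, $Q(|r|\ge\sigma/2)\ge c$ by
Paley-Zygmund, $Q(w<t)\le t$, and $Q(|v|<t)\le C\sqrt t$ for unit $v\in V$ by the
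Carbery-Wright inequality \cite{CW}. Hence $\Sigma\succeq c\sigma^2\Id$. The
bound on $\gamma_f$ follows from $Q[rf]=0$ and Cauchy-Schwarz.

We also get $\tau\asymp\sigma^2\nu$ and $\eta+\beta\le C\nu$. For either choice
of $T$, expanding the fourth moment of a sum of independent vectors gives
$$
\E\|g\|^4+\E\|U_1\|^4\le C\tau^2+CN^{-3}Q[w^3r^4K^2]\le C\sigma^4\nu^2 .
$$
Take $\rho$ to be a small constant in Theorem~\ref{th:main}, and let
$\delta=\hat u-g$. By (\ref{eq:delta}) and (\ref{eq:Iu}),
\begin{equation}\label{eq:reg}
\P(\cE^c)\le C\nu,\qquad
\E\big[(\|\delta\|^2+\|\hat I-I-g\|^2)1_\cE\big]\le C\sigma^2\nu^2 .
\end{equation}

\emph{Step 2: proof of (\ref{eq:na}) and (\ref{eq:nc}).} Bonis
\cite[Theorem~1]{Bonis} proves that, for i.i.d.\ centered $X_k\in\R^n$ with
identity covariance, the Wasserstein-2 distance between $N^{-1/2}\sum_kX_k$ and
$\cN(0,\Id)$ is at most
$$
14\,n^{1/4}\big\|\E[X_1X_1^\top\|X_1\|^2]\big\|_{\rm HS}^{1/2}\big/\sqrt N .
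$$
For $X=\Sigma^{-1/2}wr\phi$, the matrix has operator norm at most $Cn$, so the
distance is at most $Cn/\sqrt N$. Since $\|\Sigma\|_{\rm op}\le C\tr\Sigma/n$,
this and (\ref{eq:reg}) give (\ref{eq:na}). The same result in dimension one
gives
\begin{equation}\label{eq:one}
\dist\big(\sqrt N\langle g,f\rangle/\sigma_f,\ \cN(0,1)\big)\le C/\sqrt N .
\end{equation}

Write $\hat q_j=q_\star e^{\hat u_j}$. Then $\langle\tilde I-I-g,f\rangle$ is
minus the average over $j$ of the sampling error of $f(e^{\hat u_j}-1)$ on the
other half. Given $S_j$, and on its good event, this error is centered with
variance at most
$\frac2NQ[wf^2(e^{\hat u_j}-1)^2]\le C\|\hat u_j\|^2/N$. By (\ref{eq:stat}), its
mean square on that event is at most $C\sigma^2\nu/N$. With (\ref{eq:one}), this
proves (\ref{eq:nc}).

\emph{Step 3: proof of (\ref{eq:nb}).} Use the notation $U_k$ and $s=\ell r$
for $T=\R^d$. Let $\cE'$ be the part of $\cE$ on which
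$\|\delta\|\le c_1/\sqrt n$ and $\max_k|s(\x_k)|\le1$. Markov's inequality gives
$$
\P(\cE\setminus\cE')\le Cn\nu^2+N^{-3}Q[w^3r^4K^4]\le Cn^3/N^2 .
$$
On $\cE'$, we have $e^{|\delta|}\le W:=\exp(c_1\sqrt{K/n})$ pointwise. By
(\ref{eq:K}), $\|W\|_{20}\le C$ if $c_1$ is small. Write
$$
e^{\hat u}-1=g+\delta+g(g/2+\delta)+\Theta,\qquad
\Theta=\psi(g)-g^2/2+\psi(g)\delta+e^g\psi(\delta).
$$
Considering $|g|\le1$ and $|g|>1$ separately shows that
$|\Theta|\le CW(\delta^2+|g|^3e^{|g|})$. Let $y=(Q_N-Q)[f\phi]$ and
$y'=(Q_N-Q)[fg\phi]$. By (\ref{eq:stat}),
\begin{align}
-\langle\hat I-I-g,f\rangle&=(Q_N-Q)[f(e^{\hat u}-1)]\nonumber\\
&=\langle y,g\rangle+\langle y,\delta\rangle
+\langle y',g/2+\delta\rangle+(Q_N-Q)[f\Theta].\label{eq:four}
\end{align}
We show that the last three terms have $L^1$ norm at most $C\sigma\nu^{3/2}$ on
$\cE'$.

First, $\E\|y\|^2\le Q[\ell f^2]\le C\nu$. Next, apply
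Proposition~\ref{pr:loo} to $Y(\cdot,u)=N^{-1}wf(u+s)\phi$. Here $\lambda=C\nu$,
$N\E_\pi\|Y(\cdot,0)\|^2\le C\sigma^2\nu^3$, and
$y'=\Delta+Q[fs\phi]-Q[fg\phi]/N$. Hence $\E\|y'\|^2\le C\sigma^2\nu^2$.
Cauchy-Schwarz and (\ref{eq:reg}) now settle the second and third terms.

For the fourth term, let $Z=\|(Q_N-Q)[|f|W\phi\phi^\top]\|_{\rm HS}$, so that
$\E Z^2\le Cn^2/N$. On $\cE'$,
$$
(Q_N+Q)[|f|W\delta^2]\le C\|\delta\|^2+c_1Z\|\delta\|/\sqrt n,
$$
whose integral over $\cE'$ is at most $C\sigma\nu^{3/2}$. Writing
$g(\x_k)=U_k(\x_k)+s(\x_k)$ and integrating over $\x_k$ first, we also get
$$
\E\big[(Q_N+Q)[|f|W|g|^3e^{|g|}]\,1_{\cE'}\big]
\le C\big(\E\|g\|^3+\E\|U_1\|^3+Q[|f|W|s|^3]\big)\le C\sigma^3\nu^{3/2}.
$$

It remains to treat
$\langle y,g\rangle=\sum_{j,k}\langle y_j,\zeta_k\rangle$, where
$y_j=((wf\phi)(\x_j)-f)/N$ and $\zeta_k=(wr\phi)(\x_k)/N$ are centered. The
diagonal terms equal $N^{-2}((wK-1)wrf)(\x_k)$. Their sum has mean
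$\sigma_f\gamma_f/N$ and variance at most $C\sigma^2\nu^2/N$. The off-diagonal
sum has second moment at most
$2N^2\E\langle y_1,\zeta_2\rangle^2\le C\sigma^2\nu/N$.

Multiply (\ref{eq:four}) by $\sqrt N/\sigma_f$ and note that
$\sqrt N\nu^{3/2}=n^{3/2}/N$. With (\ref{eq:one}), this proves (\ref{eq:nb}).
\end{proof}

\section{Examples}

In both examples the family is Gaussian and $Q=\cN(0,\Id)$.

\subsection{A displaced window}

Let $\pi=\cN(\mathbf a,\Id)$. Under $Q$, the variable $\log w$ is normal with
mean $|\mathbf a|^2/2$ and variance $|\mathbf a|^2$. Condition (i) of
Corollary~\ref{cor} therefore reads
$$
\frac{\log(N/n)-|\mathbf a|^2/2}{1+|\mathbf a|}\to+\infty .
$$
Up to the fluctuations of $\log w$, the critical sample size is
$n\,e^{D(Q\|\pi)}$, that is, $n$ times the importance sampling threshold of
\cite{CD}. The usual effective sample size $N/Q[w]$ would suggest the much larger
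value $n\,e^{|\mathbf a|^2}$.

\subsection{A single moment}

Under the assumptions of Theorem~\ref{th:normal}, the vector limit
(\ref{eq:na}) holds once $N\gg d^2$. By (\ref{eq:nb}), each single moment has the
centered normal limit predicted by (\ref{eq:clt}) once $N\gg d^4$. If
$\pi=q_\star$, then $N\gg d^3$ is enough, because ${\rm Var}_Q(K)\le Cd^3$ by
(\ref{eq:K}). Neither of these two exponents can be lowered.

To see this, denote the coordinates by $x_1,\dots,x_d$, and take
$$
f=x_1,\qquad r=\tfrac12\sign(x_1)\sign(S-m),
$$
where $S$ is a sum of some of the squares $x_2^2,\dots,x_d^2$ and $m$ is its
median. By parity and the choice of $m$, $r$ is orthogonal to $V$. So
$p=q_\star(1+r)$ is a target with $\sigma=1/2$.

First let $\pi=q_\star$ and $S=x_2^2+\dots+x_d^2$. Then (\ref{eq:K}) gives
$\gamma_f\ge c\,Q[|S^2-m^2|]\ge cd^{3/2}$. For $N\sim ad^3$ and $d\to\infty$, the
shift in (\ref{eq:nb}) is at least $ca^{-1/2}$, while the error bound is at most
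$C/a+o(1)$. The centered limit thus fails for every sufficiently large fixed $a$.

Next let $\pi=\cN(\mathbf e_2,\Id)$ and $S=x_2^2$. Since $K/n\to1$ in $L^2(Q)$,
$$
\frac{\sigma_f\gamma_f}n\to
\frac{\sqrt e}2\,Q[|x_1|]\ Q[\sign(x_2^2-m)\cosh x_2]>0 .
$$
The centered limit then fails for $N\sim ad^4$, for every fixed $a>0$. In both
cases the split estimator $\tilde I$ restores it as soon as $N\gg d^2$, by
(\ref{eq:nc}).

\section{Conclusion}

For the Gaussian family, VS reaches the error predicted by its central limit
theorem at the smallest sample size at which any estimator can, whatever the
window. When the weights have a bounded fourth moment, the relative correction of
order $n/N$ is also the best possible.

The lower bound concerns independent draws from a given window and targets with
no prescribed smoothness. It does not exclude gains from adaptive sampling or
from smoothness. For very heavy-tailed weights, the quantities $\eta$ and
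$\eta_0$ in the upper and lower bounds vanish together but can differ in order,
and the exact second-order term in that regime remains open. We have not
optimized the constants or the moment order in Theorem~\ref{th:normal}.

\begin{thebibliography}{99}
\bibitem{AW} A.~N. Avramidis and J.~R. Wilson. A splitting scheme for control
variates. \emph{Operations Research Letters}, 14, 1993.
\bibitem{Bonis} T.~Bonis. Stein's method for normal approximation in Wasserstein
distances with application to the multivariate central limit theorem.
\emph{Probability Theory and Related Fields}, 178, 2020.
\bibitem{Bousquet} O.~Bousquet. A Bennett concentration inequality and its
application to suprema of empirical processes. \emph{Comptes Rendus
Math\'ematique}, 334, 2002.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{Journal of Machine Learning Research}, 2, 2002.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm
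inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical
Research Letters}, 8, 2001.
\bibitem{CKR} W.~Chang, A.~K. Kuchibhotla and A.~Rinaldo. Inference for
projection parameters in linear regression: beyond $d=o(n^{1/2})$.
arXiv:2307.00795.
\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in
importance sampling. \emph{Annals of Applied Probability}, 28, 2018.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular
value of a random matrix without concentration. \emph{International Mathematics
Research Notices}, 2015.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{LR} M.~Lerasle and Antoine Roche. Finite sample behavior of the maximum
likelihood estimator in the Poisson model under Gaussian design.
arXiv:2609.34757.
\bibitem{Mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and
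the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 50,
2022.
\bibitem{Oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with
applications to ordinary least squares. \emph{Probability Theory and Related
Fields}, 166, 2016.
\bibitem{OB} D.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators
using self-concordance. \emph{Electronic Journal of Statistics}, 15, 2021.
\bibitem{PS} F.~Portier and J.~Segers. Monte Carlo integration with a growing
number of control variates. \emph{Journal of Applied Probability}, 56, 2019.
\bibitem{Roche} Alexis Roche. Approximate inference via variational sampling.
arXiv:1105.1508.
\bibitem{Spokoiny} V.~Spokoiny. Parametric estimation. Finite sample theory.
\emph{Annals of Statistics}, 40, 2012.
\end{thebibliography}

\end{document}
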